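\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\kpsi}{\ket{\psi}}

\title{Learning $t$-doped stabilizer states from single copies\\ by counting dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chia, Lai and Lin proved that the output state of a Clifford circuit with $O(\log n)$ non-Clifford gates can be learned in polynomial time from single-copy measurements. The known proofs search for stabilizers at random, and have to analyze how quickly the search progresses. We give a short proof that replaces this analysis by one fact: subspaces of $\F^{2n}$ of dimensions $n-k$ and $n+k+1$ share a nonzero vector. The proof recovers the theorem with its full sample and time bounds, and lowers the dependence on the accuracy from $\epsilon^{-8}$ to $\epsilon^{-2}$. The resulting algorithm only measures individual qubits in Pauli bases, which also answers a question of Chia, Lai and Lin.
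\end{abstract}

\section{Introduction}

Quantum state tomography is the task of turning copies of an unknown state into a classical description of a nearby state. For general $n$-qubit states it takes exponentially many copies~\cite{HHJ17,OW16}, so one looks for families whose structure permits fast learning.

Stabilizer states are the basic example. Aaronson and Gottesman~\cite{AG08} and Montanaro~\cite{Mon17} gave polynomial-time learners for them, and Arunachalam et al.~\cite{ABDY22} gave one that uses only single-qubit measurements. A larger family consists of the \emph{$t$-doped stabilizer states}, which are prepared from a computational basis state by Clifford gates and at most $t$ other single-qubit gates. After Lai and Cheng~\cite{LC22} treated one layer of $T$ gates, three works~\cite{GIKL25,LOH24,HG24} learned such states efficiently for $t=O(\log n)$ by measuring two copies jointly.

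Chia, Lai and Lin~\cite{CLL24}, and independently Grewal et al.~\cite{GIKL23}, showed that single copies suffice. The main theorem of the former paper~\cite[Theorem~10]{CLL24} states that, for $t=O(\log n)$, single-copy measurements learn a $t$-doped state to trace distance less than $\epsilon$ with
\begin{equation}\label{eq:target}
O\!\left(n^2 2^{2t}+\frac{2^{4t}n^2}{\epsilon^8}\right)\text{ copies}
\qquad\text{and}\qquad
O\!\left(n^4 2^{2t}+\frac{2^{4t}n^4}{\epsilon^8}\right)\text{ time},
\end{equation}
and with failure probability exponentially small in $n$. Both papers measure in random stabilizer bases. Cho and Kim~\cite{CK26} later showed that logarithmic-depth measurements work for almost all stabilizer groups. Recently Bittel et al.~\cite{BEGMS26} brought the number of copies down to linear in $n$, using an adaptive sequence of random Clifford updates. Theirs is the simplest earlier argument that we know.

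Each of these proofs is built around the analysis of a random search for stabilizers. We show that this analysis can be removed. Our main theorem (Theorem~\ref{thm:main}) implies~\eqref{eq:target}, and its proof assumes nothing beyond textbook facts and the matrix Hoeffding inequality.

We keep the plan of the earlier works. A $t$-doped state has at least $n-k$ independent stabilizers, where $k\le 2t$. One finds $n-k$ approximate stabilizers, and then performs tomography on the $k$ logical qubits that remain. As in~\cite{AG08,CLL24}, a stabilizer is detected as a parity of the outcome bits that never changes. The new point is the choice of bases. Fix a Pauli basis on all but $k+1$ qubits, and try every Pauli basis on those $k+1$. The operators measured in this way form a space of dimension $n+k+1$, which must contain a nontrivial stabilizer because
\[
(n+k+1)+(n-k)>2n .
\]
A greedy choice of the bases makes this space avoid everything found so far. Hence every round yields a new generator.

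\section{Stabilizer formalism}

A \emph{Pauli operator} is $\pm M_1\otimes\cdots\otimes M_n$ with $M_i\in\{I,X,Y,Z\}$, and $X_i,Z_i$ denote $X,Z$ on qubit $i$. Up to a phase, a Pauli operator equals $\prod_i X_i^{x_i}Z_i^{z_i}$ for a unique $(x,z)\in\F^{2n}$, its \emph{label}. Labels add when operators are multiplied. Pauli operators are \emph{independent} if their labels are linearly independent. At most $n$ independent Pauli operators can commute pairwise, so an abelian group of Pauli operators has at most $2^{n+1}$ elements.

The \emph{stabilizers} of a state $\kpsi$ are the Pauli operators that fix it. They form an abelian group $\cS$, and their labels are distinct and form a subspace. The dimension $\log_2|\cS|$ of this subspace is the \emph{stabilizer dimension} of $\kpsi$. The first two lemmas are standard, and we recall their proofs.

\begin{lemma}[\cite{Got97}]\label{lem:encode}
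Given independent commuting Pauli operators $g_1,\dots,g_r$, one can compute in time $O(n^3)$ a Clifford circuit $V$ of $O(n^2)$ gates with $V^\dagger g_iV=Z_i$ for all $i$.
\end{lemma}

\begin{proof}
Suppose that $g_1,\dots,g_{i-1}$ have been conjugated to $Z_1,\dots,Z_{i-1}$. The image of $g_i$ is $I$ or $Z$ on each of the first $i-1$ qubits, by commutation, and is nontrivial on the rest, by independence. Single-qubit gates and a swap on the rest make it a signed product of $Z$'s that includes $Z_i$. CNOT gates with target $i$, and possibly $X_i$, then make it $Z_i$. These $O(n)$ gates preserve $Z_1,\dots,Z_{i-1}$, and each updates all the operators in time $O(n)$.
\end{proof}

\begin{lemma}[{\cite[Lemma~4.2]{GIKL23a}}]\label{lem:doped}
The stabilizer dimension of a $t$-doped state on $n$ qubits is at least $n-2t$.
\end{lemma}

\begin{proof}
A basis state has $2^n$ stabilizers, and Clifford gates preserve the number of stabilizers. Any gate on qubit $i$ keeps the stabilizers that act as $I$ on that qubit, and these form a subgroup of index at most $4$.
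\end{proof}

We write $D$ for trace distance and $\|\cdot\|$ for the Euclidean or operator norm. For two pure states, $D$ is the norm of the component of one orthogonal to the other.

All our measurements have the following form. A \emph{setting} is a string $P\in\{X,Y,Z\}^n$. Measuring each qubit $i$ in the basis $P_i$ gives eigenvalues $(-1)^{b_i}$, which we record as $b\in\F^n$. The setting \emph{covers} the Pauli operators
\[
(-1)^cP^a=(-1)^c\,P_1^{a_1}\otimes\cdots\otimes P_n^{a_n},\qquad a\in\F^n,\ c\in\F .
\]
It measures all of them at once, and $(-1)^cP^a$ has outcome $+1$ exactly when $a\cdot b=c$.

Call a Pauli operator \emph{$\eta$-good} if measuring it on $\kpsi$ gives $-1$ with probability at most $\eta$. It is well known that good operators commute~\cite{GNW21,GIKL25,CLL24}. We also need that their joint error does not grow with their number.

\begin{lemma}\label{lem:good}
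Let $\kpsi$ have stabilizer dimension at least $n-k$, and let $g_1,\dots,g_r$ be $\eta$-good with $\eta\le 1/8$. Then the $g_i$ commute, and $\Pi=\prod_i\frac{I+g_i}{2}$ satisfies $\|\Pi\kpsi\|^2\ge 1-(k+1)\eta$.
\end{lemma}

\begin{proof}
Good operators $g,h$ have $\bra{\psi}(g+h)\kpsi\ge 2-4\eta>\sqrt2$. If they anticommuted, we would have $(g+h)^2=2I$, a contradiction. Stabilizers are good, so $\cS$ and the $g_i$ generate an abelian group $G$, and $|G|\le 2^{n+1}$.

Adjoin the $g_i$ to $\cS$ one at a time. Each one that enlarges the group doubles it, and $|\cS|\ge 2^{n-k}$, so at most $k+1$ of them do. Let $\Pi'$ be the product of $\frac{I+g_i}{2}$ over these. The vector $\Pi'\kpsi$ is fixed by these $g_i$ and by $\cS$, hence by all of $G$. So $\Pi\kpsi=\Pi\,\Pi'\kpsi=\Pi'\kpsi$, and $\|\Pi'\kpsi\|^2\ge 1-(k+1)\eta$ by the union bound.
\end{proof}

\section{Finding stabilizers of states of high stabilizer dimension}

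The next lemma says where to look for a new stabilizer, knowing only the operators already found.

\begin{lemma}\label{lem:count}
Let $g_1,\dots,g_j$ be independent commuting Pauli operators, where $0\le j<n-k$. In time $O(n^3)$ one can specify a family of $3^{k+1}$ settings with two properties.
\begin{enumerate}
\item[(i)] Every operator other than $\pm I$ that the family covers is independent of $g_1,\dots,g_j$.
\item[(ii)] Every state of stabilizer dimension at least $n-k$ has a stabilizer other than $I$ that the family covers.
\end{enumerate}
\end{lemma}

\begin{proof}
We extend the list $g_1,\dots,g_j$ by single-qubit operators, keeping it independent. First, for $i=1,\dots,n$, append an operator $Q_i\in\{X_i,Z_i\}$. One of the two choices always works. Otherwise there would be products $A,B$ of $Q_1,\dots,Q_{i-1}$ such that $X_iA$ and $Z_iB$ are both products of the $g$'s, up to phase. This is impossible, because $X_iA$ and $Z_iB$ anticommute.

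The list now has $n+j$ members. Together with the $n$ operators $X_i$ or $Z_i$ that were not chosen, it spans $\F^{2n}$. Since $n-j\ge k+1$, we can append $k+1$ of those as well. Let $J$ be the set of their qubits. The construction takes $O(n)$ independence tests, each in time $O(n^2)$ if the list is kept in echelon form.

The family consists of all settings that measure $Q_i$ on every qubit $i\notin J$ and are arbitrary on $J$. The labels it covers form exactly the span of the $n+k+1$ appended operators. Independence of the list gives (i). Since $(n+k+1)+(n-k)>2n$, this span contains a nonzero label of a stabilizer, which gives (ii).
\end{proof}

Algorithm~\ref{alg:find} applies the lemma $n-k$ times.

\begin{theorem}\label{thm:find}
Let $\kpsi$ have stabilizer dimension at least $r=n-k$, where $0\le k\le n$, and let $0<\delta\le 1/8$. Except with probability $2^{-n}$, Algorithm~\ref{alg:find} returns independent commuting Pauli operators $g_1,\dots,g_r$ whose projector $\Pi=\prod_i\frac{I+g_i}{2}$ satisfies $\|\Pi\kpsi\|^2\ge 1-\delta^2$. It uses $O((k+1)3^kn^2/\delta^2)$ copies and $O((k+1)3^kn^4/\delta^2)$ time.
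\end{theorem}

\begin{proof}
Suppose that $g_1,\dots,g_j$ are independent and $\eta$-good. They commute by Lemma~\ref{lem:good}, so Lemma~\ref{lem:count} applies. A stabilizer always has outcome $+1$, so Step~3 has a solution by (ii). Whichever solution is taken, $g_{j+1}$ is independent of $g_1,\dots,g_j$ by (i).

It remains to check that $g_{j+1}$ is good. An operator that is not good gives $+1$ on $N$ fresh copies with probability at most $(1-\eta)^N\le e^{-4n}$. A round has $3^{k+1}2^{n+1}\le 2\cdot 6^n$ triples $(P,a,c)$. So all the operators returned are good, except with probability $2n\,6^ne^{-4n}\le 2^{-n}$. Lemma~\ref{lem:good} then gives $\|\Pi\kpsi\|^2\ge 1-(k+1)\eta=1-\delta^2$.

At most $n3^{k+1}$ settings are tried. Each costs $N$ copies and a Gaussian elimination on $N$ equations in $n+1$ unknowns, which takes time $O(Nn^2)$.
\end{proof}

\begin{algorithm}[ht]
\caption{Finding $n-k$ approximate stabilizers}\label{alg:find}
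\KwIn{$k$, $\delta$, and copies of a state $\kpsi$ of stabilizer dimension at least $n-k$.}
\KwOut{Pauli operators $g_1,\dots,g_{n-k}$.}
Put $\eta=\delta^2/(k+1)$ and $N=\lceil 4n/\eta\rceil$. For $j=0,\dots,n-k-1$ do the following, and abort if a step is impossible.
\begin{enumerate}
\item Compute the family of settings of Lemma~\ref{lem:count} for $g_1,\dots,g_j$.
\item Measure $N$ fresh copies of $\kpsi$ in each of these settings.
\item Find a setting $P$ in the family, a vector $a\ne0$ and a bit $c$ such that\\ $a\cdot b=c$ for all $N$ outcomes $b$ of $P$. Put $g_{j+1}=(-1)^cP^a$.
\end{enumerate}
\end{algorithm}

\section{Learning $t$-doped stabilizer states}

What is left is ordinary tomography on $k$ qubits, a step for which~\cite{CLL24,GIKL23} quote an external algorithm. To be self-contained we prove what we need. The method is the usual one, linear inversion analyzed by matrix concentration~\cite{GKKT20}, followed by the power method.

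We use the matrix Hoeffding inequality~\cite[Theorem~1.3]{Tro12} in the following form. If $H_1,\dots,H_L$ are independent Hermitian $d\times d$ random matrices with mean zero and $\|H_l\|\le\beta$, then
\begin{equation}\label{eq:hoeffding}
\Pr\Big\{\big\|\textstyle\sum_l H_l\big\|\ge s\Big\}\le 2d\,e^{-s^2/(8L\beta^2)}\qquad\text{for all }s\ge0.
\end{equation}

\begin{lemma}\label{lem:tomo}
Let $k\le n$, $0<\delta\le1/8$ and $M=\lceil 96n/\delta^2\rceil$. Let $\sigma$ be a $k$-qubit state within trace distance $\delta$ of a pure state $\ket{\phi}$. Suppose that each $T\in\{I,X,Y,Z\}^{\otimes k}$ is measured on $M$ fresh copies of $\sigma$. From the outcomes one can compute, in time $O(4^kM)$, a state $\ket{\phi'}$ such that $D(\ket{\phi},\ket{\phi'})\le6\delta$ except with probability $2\cdot2^{-n}$.
\end{lemma}

\begin{proof}
Put $d=2^k$ and $A=\frac1d\sum_T\mu_TT$, where $\mu_T$ is the average of the $\pm1$ outcomes for $T$. As $\sigma=\frac1d\sum_T\tr(T\sigma)T$, the matrix $A-\sigma$ is a sum of $d^2M$ independent mean-zero terms of norm at most $2/(dM)$. By~\eqref{eq:hoeffding}, $\|A-\sigma\|\le\delta$ except with probability $2de^{-3n}\le2^{-n}$. In that case $A=\ket{\phi}\!\bra{\phi}+E$ with $\|E\|\le2\delta$.

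By Weyl's inequality, $A$ has one eigenvalue $\lambda\ge3/4$, and the others have modulus at most $2\delta\le3\delta\lambda$. A unit eigenvector for $\lambda$ satisfies $\lambda\ket{w}=\braket{\phi|w}\ket{\phi}+E\ket{w}$, so $D(\ket{w},\ket{\phi})\le2\delta/\lambda\le3\delta$.

To approximate $\ket{w}$, draw $\ket{v}$ uniformly from $\{1,\dots,2^n\}^d$ and output $\ket{\phi'}\propto A^{n+k+2}\ket{v}$. Some coordinate of $\ket{w}$ has modulus at least $1/\sqrt d$. Given the other coordinates of $\ket{v}$, at most one value of this coordinate makes $|\braket{w|v}|<1/(2\sqrt d)$. So, except with probability $2^{-n}$, the tangent of the angle between $\ket{v}$ and $\ket{w}$ is at most $2\sqrt d\,\|v\|\le2^{n+k+1}$. Each application of $A$ multiplies the tangent by at most $3\delta\le1/2$. Hence $D(\ket{w},\ket{\phi'})\le3\delta$.

The matrix $A$ is assembled in $O(n4^k)$ operations by grouping its terms according to their first tensor factor and recursing. The matrix--vector products take $O(n4^k)$ operations as well.\footnote{Arithmetic is counted at unit cost. Since $dMA$ has Gaussian integer entries, the iteration can also be done exactly in $O(4^kn^2\log^2(dM))$ bit operations, which is within the time bound of Theorem~\ref{thm:main}.}
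\end{proof}

We can now prove the main theorem. Its bounds are at most those in~\eqref{eq:target}, and the omitted case $\epsilon>1$ is trivial.

\begin{theorem}\label{thm:main}
There is an algorithm that, given $t$, $0<\epsilon\le1$ and copies of an unknown $n$-qubit $t$-doped stabilizer state $\kpsi$, outputs a description of a pure state $\ket{\psi'}$ such that $D(\kpsi,\ket{\psi'})<\epsilon$ except with probability $3\cdot2^{-n}$. It uses $O(2^{4t}n^2/\epsilon^2)$ copies and $O(2^{4t}n^4/\epsilon^2)$ time. Every copy is measured on its own, by single-qubit Pauli measurements.
\end{theorem}

\begin{proof}
Put $k=\min(2t,n)$, $r=n-k$ and $\delta=\epsilon/8$. By Lemma~\ref{lem:doped}, Theorem~\ref{thm:find} applies and gives $g_1,\dots,g_r$ with $\|\Pi\kpsi\|^2\ge1-\delta^2$. Compute the circuit $V$ of Lemma~\ref{lem:encode}. The normalization of $\Pi\kpsi$ is within trace distance $\delta$ of $\kpsi$, and equals $V(\ket{0^r}\otimes\ket{\phi})$ for some $k$-qubit state $\ket{\phi}$.

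Let $\sigma$ be the reduced state of $V^\dagger\kpsi$ on the last $k$ qubits. A partial trace cannot increase $D$, so $D(\sigma,\ket{\phi})\le\delta$. Measuring $T$ on $\sigma$ has the same outcome distribution as measuring $V(I\otimes T)V^\dagger$ on $\kpsi$. The latter is a Pauli operator, which we compute classically in time $O(n^2)$ and measure with any setting that covers it. So we can run Lemma~\ref{lem:tomo} and output the pair $(V,\ket{\phi'})$. It describes the state $\ket{\psi'}=V(\ket{0^r}\otimes\ket{\phi'})$, and
\[
D(\kpsi,\ket{\psi'})\le\delta+6\delta<\epsilon .
\]

The failure probabilities sum to at most $3\cdot2^{-n}$. The steps after Algorithm~\ref{alg:find} use $O(4^kn/\epsilon^2)$ copies and $O(n^3+4^kn^2/\epsilon^2)$ time. Adding the costs in Theorem~\ref{thm:find} gives the stated bounds, since $(k+1)3^k=O(4^k)$ and $4^k\le2^{4t}$.
\end{proof}

\section{Discussion}

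Lemmas~\ref{lem:encode} and~\ref{lem:doped} and a tomography routine are common to this proof and the earlier ones. The difference lies in how the stabilizers are found.

Chia, Lai and Lin~\cite{CLL24} count stabilizer groups to bound the chance that a random basis exposes a stabilizer. They must then show that enough trials succeed and that the exposed elements generate the group, and they reach the required accuracy in a separate verification stage. Grewal et al.~\cite{GIKL23} analyze a similar random search, and control its error by symplectic Fourier analysis. Bittel et al.~\cite[Theorem~VI.1]{BEGMS26} design a Clifford update that preserves the diagonal stabilizers, bound the probability that it creates another, and bound the number of rounds of this random process. They then learn the support of the transformed state in a further stage.

Here the dimension count in Lemma~\ref{lem:count} guarantees progress in every round, so there is no hitting probability or waiting time to estimate. Lemma~\ref{lem:good} shows that the operators first found are already accurate enough, so no further stage precedes tomography. Probability enters the search only through $(1-\eta)^N\le e^{-\eta N}$ and union bounds. No entangling gate is applied to the state, and nothing is postselected.

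Lemma~\ref{lem:count} has two precedents. The choice of the $Q_i$ is a form of the standard fact that stabilizer states are locally equivalent to graph states~\cite{VDD04}. For $k=0$, varying the basis of one qubit while fixing the others is the measurement pattern of~\cite{ABDY22}. What we add is that freeing $k+1$ qubits suffices for every state of stabilizer dimension at least $n-k$.

The method has costs. Its number of copies is quadratic in $n$, as in~\cite{CLL24}, whereas that of~\cite{BEGMS26} is linear. It tries $3^{k+1}$ settings per generator where random search needs $O(2^k)$, although the final bound absorbs this. Its settings also depend on the outcomes of earlier rounds, while in~\cite{CLL24} only the verification and tomography stages depend on earlier outcomes.

Chia, Lai and Lin asked whether single-qubit measurements suffice to learn $t$-doped states efficiently, in view of the hardness result of~\cite{Hin23} for computational-basis measurements. Theorem~\ref{thm:main} shows that for $t=O(\log n)$ they do, when the bases may be chosen adaptively from one copy to the next. We are not aware of an earlier proof of this for $t>0$.

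\end{document}
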